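# Universal Learning under Constraints: Uniform Convergence Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that sees $n$ independent examples and outputs a classifier. It must earn as much expected reward as the best feasible mixture from a class $\mathcal H$, while keeping $M$ expected costs below given thresholds. Maximizing recall at a prescribed precision is an example. Without constraints, every class admits a consistent learner.

We measure performance by a regret vector, made up of the reward shortfall and the $M$ constraint violations, and we assume feasibility but not strict feasibility. We prove that a separable class admits a learner whose regret vector vanishes for every distribution if and only if it is a universal Glivenko–Cantelli class. In particular, Stone's theorem fails under constraints: no rule is universally consistent for recall at a fixed precision.

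We also determine the optimal rate for every such class. It is $n^{-1/2}$ for finite classes, $\sqrt{\log n/n}$ for infinite classes with no infinite VCL tree, and arbitrarily slow otherwise. In the middle case we find the trade-off between reward regret and violation. The algorithms for infinite classes use the principle of balanced optimism, which was proposed for constrained Markov decision processes.

## I. Introduction

In supervised learning an agent observes a context $X$, takes an action $a\in\{0,1\}$, and receives a random reward. It does not know the underlying distribution, and learns from $n$ independent examples. By Stone's theorem [2] and its extensions, a single learning rule approaches the best possible reward under every distribution. Uniform convergence of empirical averages over the competing classifiers is therefore unnecessary for consistency.

Many applications also impose constraints on expected costs. As a motivating example, consider a screening system that flags items, where $Y=1$ means that an item deserves a flag. The operator wants high recall, and requires that at least a fraction $\theta$ of the flags be correct. The reward is $aY$, and the cost $a(\theta-Y)$ must have nonpositive mean. Flagging nothing is always feasible. A *strictly* feasible classifier need not exist, and for $\theta=1$, which is reliable learning [3], it never does.

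For which classes can constrained problems be learned consistently without strict feasibility, and how fast? To our knowledge both questions have been open. We answer them for all separable classes of binary classifiers.

## II. Previous Works and Our Contributions

*Balanced optimism:* Early work on adaptive control of constrained Markov chains assumed strict feasibility [4]. Singh, Gupta and Shroff [1] removed this assumption by balanced optimism in the face of uncertainty (BOFU): play the best policy that is feasible in some statistically plausible model. They measured performance by a regret vector, tuned it by shifting the constraints, and asked which regret vectors are achievable. We carry this approach to nonparametric supervised learning.

*Constrained classification:* Relaxing empirical constraints by a confidence radius goes back to [5], [6]. It needs no strict feasibility when the class has a uniform deviation bound, such as finite VC dimension [7], [8]. Minimax rates for Neyman–Pearson classification over VC classes appear in [9]. Guarantees against richer classes [6], [10], [11], [12] use strict feasibility or a comparable regularity condition. The recent work [13] studies distribution-dependent constrained learnability over kernel classes through Lagrangian duality. We know of no earlier characterization of the classes that can be learned consistently.

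*Universal learning:* Distribution-dependent rates without constraints were classified by Bousquet et al. [14] in the realizable case and by Hanneke and Moran [15] in the agnostic case. Van Handel [16] characterized the universal Glivenko–Cantelli (UGC) classes.

Our contributions are as follows.

1. We show that BOFU is consistent on every UGC class (Theorem 1), and that no learner is consistent on any other class (Theorem 3). The impossibility holds for the screening problem above, for every $\theta\in(0,1]$.
2. We give a learner with a tunable regret vector for classes with no infinite VCL tree, including those of infinite VC dimension (Theorem 2). A matching lower bound holds for every infinite class (Theorem 4).
3. We obtain the following classification of optimal rates (Theorem 5).

| Class | Without constraints [15] | With constraints |
|---|---|---|
| Finite | $e^{-n}$ | $n^{-1/2}$ |
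| Infinite, no infinite VCL tree | $e^{-o(n)}$ or $o(n^{-1/2})$ | $\sqrt{\log n/n}$ |
| Infinite VCL tree, UGC | arbitrarily slow | arbitrarily slow |
| Not UGC | arbitrarily slow | no consistent learner |

Halfspaces belong to the second row, the subsets of $\mathbb N$ to the third, and finite unions of intervals to the fourth.

Several tools are borrowed. Theorem 2 uses the winning strategies of [14]. Applying them to small batches and then learning transductively follows [15]; see also [17]. The averaging argument is adapted from [18]. The sequence in Theorem 4 is the eluder sequence of [19]. The diagonal argument in Theorem 3 is in the spirit of [20].

### A. Failure of certainty equivalence

Take a single context, reward $a$, and cost $aB$, where $B$ is a fair sign. Action $1$ is feasible and optimal. With probability tending to $1/2$, the empirical mean of $B$ is positive, and constrained empirical risk minimization (ERM) must choose action $0$.

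Allowing an empirical cost of $\tau\gg n^{-1/2}$ repairs this. The price is a violation of order $\tau$ when the mean of $B$ is $\tau/2$. Theorem 4 shows that, for any infinite class, one fixed distribution can present this dilemma at infinitely many sample sizes.

## III. Preliminaries

Contexts lie in a Polish space $\mathcal X$, and $\mathcal H$ is a class of Borel functions $\mathcal X\to\{0,1\}$.

**Definition 1 (UGC class).** $\mathcal H$ is UGC if, for every Borel probability measure $\mu$ and i.i.d. $X_s\sim\mu$,
$$\sup_{h\in\mathcal H}\Big|\frac1n\sum_{s\le n}h(X_s)-\int h\,d\mu\Big|\to0\quad\text{a.s.}$$

**Definition 2 (VCL tree [14]).** An infinite VCL tree is a family of tuples $\xi_{y_1,\dots,y_{k-1}}\in\mathcal X^k$, indexed by $k\ge1$ and $y_j\in\{0,1\}^j$, with the following property. For all $K$ and $y_1,\dots,y_K$, some $h\in\mathcal H$ satisfies $h(\xi_{y_1,\dots,y_{k-1}})=y_k$ for every $k\le K$.

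### A. Notation

We write $[M]=\{1,\dots,M\}$, with $M\ge1$, and $x^+=\max\{x,0\}$. The norm $\|\cdot\|$ is the maximum norm, and $|A|$ is the Lebesgue measure of $A\subset[0,1)$. Functions act on tuples coordinatewise. Facts 1–3 are published results, stated in Appendix B.

### B. Constrained classification

An example is a pair $Z=(X,G)$ with law $P$, where $G:\{0,1\}\to[-1,1]^{M+1}$. The coordinate $G_0(a)$ is the reward of action $a$. For $i\in[M]$, $G_i(a)$ is the $i$-th cost minus its threshold. We extend $G$ affinely to $[0,1]$.

A policy is a measurable map $\pi:\mathcal X\to[0,1]$, giving the probability of action $1$. Its payoff vector is $g(\pi)=\mathbb E\,G(\pi(X))$. Let $\mathcal V$ be the closed convex hull of $\{g(h):h\in\mathcal H\}$, and set
$$r^\star=\max\{v_0:\ v\in\mathcal V,\ v_i\le0\ \text{for all } i\in[M]\}.$$
We call $P$ *feasible* if this set is nonempty.

The closure is part of the model. It plays the role of the infimum over $\mathcal H$ in [14], [15]. When $\mathcal H$ contains all Borel classifiers, weak compactness shows that $r^\star$ is attained by a feasible policy, so it is the usual constrained Bayes value [10].

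### C. Learning algorithms and regret vector

A learner is a sequence of universally measurable maps $(Z_1,\dots,Z_n,x)\mapsto\hat\pi_n(x)\in[0,1]$. Its output need not be a mixture from $\mathcal H$. Its regret vector is
$$\Delta^{(0)}_n=\mathbb E\,(r^\star-g_0(\hat\pi_n))^+,\qquad \Delta^{(i)}_n=\mathbb E\,(g_i(\hat\pi_n))^+,\quad i\in[M].$$
By Jensen's inequality, internal randomization cannot reduce these quantities.

A learner is *consistent* if all components tend to zero for every feasible $P$. Positive sequences $(R_0,\dots,R_M)$ are *achievable* if some learner satisfies $\Delta_n^{(i)}\le C_PR_i(n)$ for all $n$, all $i$ and every feasible $P$, where $C_P$ may depend on $P$. A rate $R$ is achievable if $(R,\dots,R)$ is.

## IV. BOFU-ERM: A Learning Algorithm for Constrained Classification

We assume the following throughout.

**Assumption 1.** $\mathcal H$ has at least two members. It is separable: it has a countable subset $\mathcal H_0$ that is dense in the topology of pointwise convergence.

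Thus $\mathcal H$ and $\mathcal H_0$ have the same restrictions to finite sets. The class of all Borel classifiers is separable.

*The balanced program.* Its inputs are examples $Z_s=(X_s,G^s)$ for $s\le t$, a tolerance $\tau\ge0$, and a nonempty set $\mathcal F$ of binary functions on a finite set containing $X_1,\dots,X_t$. Write $\hat g^t(f)=\frac1t\sum_{s\le t}G^s(f(X_s))$. For a probability vector $w$ on $\mathcal F$, write $f_w=\sum_f w_ff$. The program is
$$\max_w\ \hat g^t_0(f_w)\quad\text{s.t.}\quad \hat g^t_i(f_w)\le\sigma,\ \ i\in[M],\tag{1}$$
where
$$\sigma=\max\Big\{\tau,\ \min_w\max_{i\in[M]}\hat g_i^t(f_w)\Big\}.$$
Its *solution* is $f_w$, where $w$ is the unique maximizer of least Euclidean norm. This choice is measurable and does not depend on any ordering of the points or of $\mathcal F$.

When $\sigma=\tau$, the program admits exactly the mixtures that are feasible in some model whose costs are within $\tau$ of the empirical ones. This is the BOFU rule. The second term in $\sigma$ keeps the program feasible on atypical samples.

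> **Algorithm 1 (BOFU-ERM).**
> 1. Let $\mathcal F$ be the set of restrictions of $\mathcal H$ to $\{X_1,\dots,X_n\}$.
> 2. Solve (1) with $t=n$ and $\tau=n^{-1/4}$.
> 3. Extend each $f\in\mathcal F$ to the first matching member of $\mathcal H_0$, and output the resulting mixture.

**Theorem 1.** *If $\mathcal H$ is UGC, then Algorithm 1 is consistent.*

A UGC class may converge at an unknown and arbitrarily slow rate, so $\tau$ cannot be a confidence radius for the whole class. The proof shows that it only has to cover one comparator.

## V. Proof of Theorem 1

**Lemma 1.** *Let $\mathcal H$ be UGC and $P$ feasible. There is a mixture $\pi^\star$ of $J\le M+2$ binary Borel functions $h_1^\star,\dots,h_J^\star$ such that $g_0(\pi^\star)=r^\star$ and $g_i(\pi^\star)\le0$ for $i\in[M]$. For an i.i.d. sequence of contexts, almost surely, each $h_j^\star$ agrees with some member of $\mathcal H_0$ on each finite subset of the sequence.*

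*Proof.* Let $P_X$ be the law of $X$. By Fact 1, the $L^1(P_X)$-closure $\overline{\mathcal H}$ of $\mathcal H_0$ is compact and contains $\mathcal H$. The map $g$ is continuous on it. Hence $\mathcal V$ is the convex hull of the compact set $g(\overline{\mathcal H})$, and Carathéodory's theorem gives $\pi^\star$.

Each $h_j^\star$ is the almost everywhere limit of a sequence in $\mathcal H_0$. Almost surely this convergence holds at every sampled context. The functions are binary, so on any finite set of these contexts they eventually equal $h_j^\star$. ∎

Put $e_t=\|\hat g^t(\pi^\star)-g(\pi^\star)\|$. Since $\pi^\star$ is fixed, a variance bound and Hoeffding's inequality give
$$\mathbb E\,e_t\le\frac{M+1}{\sqrt t},\qquad \mathbb P(e_t>\tau)\le2(M+1)e^{-t\tau^2/2}.\tag{2}$$

**Lemma 2.** *If $\mathcal F$ contains the restrictions of $h_1^\star,\dots,h_J^\star$, then the solution $f$ of (1) satisfies*
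$$\hat g_i^t(f)\le\tau+e_t\quad(i\in[M]),\qquad r^\star-\hat g_0^t(f)\le e_t+2\cdot\mathbf 1\{e_t>\tau\}.$$

*Proof.* The mixture $\pi^\star$ is available, and its empirical costs are at most $e_t$. Hence $\sigma\le\tau+e_t$. If $e_t\le\tau$, then $\pi^\star$ satisfies the constraints of (1), so $\hat g_0^t(f)\ge \hat g_0^t(\pi^\star)\ge r^\star-e_t$. In any case $r^\star-\hat g_0^t(f)\le2$. ∎

*Proof of Theorem 1.* Let $D_n=\sup_{h\in\mathcal H_0}\|\hat g^n(h)-g(h)\|$. By Fact 1, finitely many brackets $[l,u]$ of $L^1(P_X)$-width at most $\varepsilon$ cover $\mathcal H$. We may take them to be $[0,1]$-valued. Within a bracket,
$$\|G(h(X))-G(l(X))\|\le2(u-l)(X).$$
The law of large numbers gives $\limsup_n D_n\le4\varepsilon$ almost surely. Since $\varepsilon$ is arbitrary and $D_n\le2$, we have $\mathbb ED_n\to0$.

By Lemma 1, Lemma 2 applies almost surely. The true and empirical payoffs of the output differ by at most $D_n$. By (2), every component of the regret vector is therefore at most
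$$\mathbb ED_n+n^{-1/4}+\frac{M+1}{\sqrt n}+4(M+1)e^{-\sqrt n/2},$$
which tends to zero. ∎

## VI. Learning with a Tunable Regret Vector

In this section and the next, $\mathcal H$ has no infinite VCL tree. Such a class is UGC (compare [15, Lemma 16]). Indeed, if it were not, Fact 1 would give a sequence $(h_j)$ and points $x_i$ with $h_j(x_i)=\mathbf 1\{i\in S_j\}$, where $(S_j)$ lists the finite subsets of $\mathbb N$. Every finite subset of $\{x_i\}$ would then be shattered, and using fresh points at each level would give an infinite VCL tree.

The class may still have infinite VC dimension. We therefore replace it by a small family of labelings built from the data.

### A. Modified BOFU-ERM

Let $(\eta_k)$ be the maps that Fact 2(i) gives for $\mathcal H_0$. A *history of order $k$* is a list $\omega=(\xi_1,\dots,\xi_{k-1})$ with $\xi_j\in\mathcal X^j$. For $k=1$ it is empty. It defines a function
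$$\phi_\omega(\xi)=\eta_k(\xi_1,\dots,\xi_{k-1},\xi),\qquad \xi\in\mathcal X^k.$$

For a finite set $W\subset\mathcal X$, let $\mathcal F_\omega(W)$ consist of the functions $f:W\to\{0,1\}$ such that $f(\xi)\ne\phi_\omega(\xi)$ for every $k$-tuple $\xi$ of distinct points of $W$. This set shatters no $k$ points.

Put
$$\kappa=\log\log n,\quad m=\lceil\kappa^{1/3}\rceil,\quad L=\lceil\log n\rceil,\quad N=\lfloor n/5\rfloor.$$
For large $n$ we have $\kappa\ge1$, $Lm\le N$ and $N\ge n/6$. For the remaining $n$ the algorithm outputs $0$.

> **Algorithm 2 (Modified BOFU-ERM, with tolerance $\tau_n$).**
> 1. Take three disjoint parts of the data: a pool of $L$ batches of $m$ contexts each, examples $Z_1,\dots,Z_{2N}$, and examples $\tilde Z_1,\dots,\tilde Z_{2N}$.
> 2. Let $\Omega$ be the set of histories of order at most $m$ whose entries all come from one batch. Let $\mathcal F(W)$ consist of the zero function and all members of $\bigcup_{\omega\in\Omega}\mathcal F_\omega(W)$.
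> 3. For $N<t\le2N$ and $x\in\mathcal X$, put $W=\{X_1,\dots,X_t,\tilde X_1,\dots,\tilde X_{t-1},x\}$. Solve (1) with $Z_1,\dots,Z_t$, $\tau_n$ and $\mathcal F(W)$. Let $\pi_t(x)$ be the value of the solution at $x$.
> 4. Output $\hat\pi_n=\frac1N\sum_{t=N+1}^{2N}\pi_t$.

**Theorem 2.** *Suppose $\mathcal H$ has no infinite VCL tree. There is a constant $C$, depending only on $M$, such that for every feasible $P$ and all $n$ beyond a threshold depending on $P$, Algorithm 2 satisfies*
$$\Delta_n^{(0)}\le Ce^{-n\tau_n^2/12}+C\sqrt{\frac{\log\log n}{n}},\qquad \Delta_n^{(i)}\le\tau_n+C\sqrt{\frac{\log\log n}{n}},\quad i\in[M].$$

## VII. Proof of Theorem 2

We first show that the data-built family contains the comparator. Take $h_1^\star,\dots,h_J^\star$ from Lemma 1. Call a history $\omega$ of order $k$ *valid* for $h_j^\star$ if
$$P_X^k\{\xi:\ h_j^\star(\xi)=\phi_\omega(\xi)\}=0.$$

**Lemma 3.** *For all large $n$, with probability at least $1-J/n$, the set $\Omega$ contains a valid history for each $h_j^\star$.*

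*Proof.* Fix $j$ and an infinite i.i.d. sequence of contexts. There are countably many ways to form a history from its entries. For each of them, on the event that the history $\omega$ is not valid, almost surely some tuple $\xi$ of later entries satisfies $h_j^\star(\xi)=\phi_\omega(\xi)$. This holds because disjoint later blocks are independent trials with a positive success probability.

Work on the almost sure event on which these statements and Lemma 1 hold. Suppose that no history formed from the sequence is valid. Starting from the empty history, repeatedly append a matching tuple. This produces $\xi_1,\xi_2,\dots$ with
$$\eta_k(\xi_1,\dots,\xi_k)=h_j^\star(\xi_k)\quad\text{for all }k.$$
By Lemma 1, every finite number of these equations is satisfied by some member of $\mathcal H_0$. This contradicts Fact 2(i).

So almost surely a valid history exists. It has finite order and uses finitely many entries. Hence the probability that $m$ contexts supply a valid history of order at most $m$ tends to one as $m\to\infty$. For large $n$, each batch fails with probability at most $1/e$, and all $L$ batches fail with probability at most $1/n$. A union bound over $j$ finishes the proof. ∎

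Next we compare true and empirical payoffs. Let
$$W_t=\{X_1,\dots,X_t,\tilde X_1,\dots,\tilde X_t\},$$
and let $f_t$ be the solution in step 3 for $x=\tilde X_t$. Then $\pi_t(\tilde X_t)=f_t(\tilde X_t)$, and $f_t$ is unchanged by permutations of $\tilde Z_1,\dots,\tilde Z_t$.

**Lemma 4.** *For a constant $C$ depending only on $M$,*
$$\mathbb E\Big\|g(\hat\pi_n)-\frac1N\sum_{t=N+1}^{2N}\hat g^t(f_t)\Big\|\le C\sqrt{\kappa/n}.$$

*Proof.* Let $\tilde g^t$ be the empirical payoff on $\tilde Z_1,\dots,\tilde Z_t$. Fix a coordinate $i$, and write $g_i(\pi_t)-\hat g_i^t(f_t)=a_t+b_t+c_t$, where
$$a_t=g_i(\pi_t)-\tilde G^t_i(\pi_t(\tilde X_t)),\qquad b_t=\tilde G^t_i(f_t(\tilde X_t))-\tilde g^t_i(f_t),\qquad c_t=\tilde g_i^t(f_t)-\hat g_i^t(f_t).$$

*The terms $a_t$.* The policy $\pi_t$ is built without $\tilde Z_t,\tilde Z_{t+1},\dots$. Hence the $a_t$ are martingale differences bounded by $2$, and $\mathbb E|\frac1N\sum_t a_t|\le2/\sqrt N$.

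*The terms $b_t$.* The average of $b_t$ over all permutations of $\tilde Z_1,\dots,\tilde Z_t$ is zero. For $s>t$, these permutations leave $b_s$ unchanged. They also preserve the joint law, so $\mathbb E\,b_sb_t=0$. Hence $\mathbb E|\frac1N\sum_t b_t|\le2/\sqrt N$.

*The terms $c_t$.* Since $f_t$ is a mixture from $\mathcal F(W_t)$,
$$|c_t|\le\max_{f\in\mathcal F(W_t)}|\tilde g_i^t(f)-\hat g_i^t(f)|.$$
Exchanging $Z_s$ with $\tilde Z_s$, for any $s\le t$, preserves both the law and the set $\mathcal F(W_t)$. With independent fair signs $\epsilon_s$, symmetrization gives
$$\mathbb E|c_t|\le2\,\mathbb E\max_{f\in\mathcal F(W_t)}\Big|\frac1t\sum_{s\le t}\epsilon_sG^s_i(f(X_s))\Big|.$$

Condition on the data. The set $\mathcal F(W_t)$ is a union of at most $|\Omega|+1$ classes of VC dimension at most $m$. By Fact 3, the maximum over any one class has mean $O(\sqrt{m/t})$. Changing one sign changes that maximum by at most $2/t$, so it is sub-Gaussian about its mean with variance proxy $1/t$. Therefore
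$$\mathbb E|c_t|=O\Big(\sqrt{\frac{m+\log(|\Omega|+1)}{t}}\Big).$$

A history of order $k$ has $k(k-1)/2$ entries, so $|\Omega|\le Lm^{m^2}$. Thus $\log|\Omega|\le\log L+m^3=O(\kappa)$. Summing the three bounds over the coordinates proves the lemma. ∎

*Proof of Theorem 2.* Condition on a pool for which the event of Lemma 3 holds. A tuple of distinct points of $W_t$ comes from distinct sample positions. Any $k$ distinct positions have joint law $P_X^k$, independently of the pool. So, almost surely, the restriction of every $h_j^\star$ belongs to $\mathcal F(W_t)$ for every $t$, and Lemma 2 applies.

Using (2), $t\ge n/6$, and trivial bounds off the event of Lemma 3, we obtain
$$\mathbb E\,(\hat g_i^t(f_t))^+\le\tau_n+\frac{M+1}{\sqrt N}+\frac Jn,\qquad i\in[M],$$
$$\mathbb E\,(r^\star-\hat g_0^t(f_t))^+\le\frac{M+1}{\sqrt N}+4(M+1)e^{-n\tau_n^2/12}+\frac{2J}n.$$
Average over $t$, use the convexity of $x\mapsto x^+$, and apply Lemma 4. ∎

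## VIII. Achievable Regret Vectors

Each construction below uses at most one constraint. All other costs are identically zero.

### A. Classes without uniform convergence

**Theorem 3.** *Suppose $\mathcal H$ is not UGC. Fix $\theta\in(0,1]$, and consider binary labels $Y$ with*
$$G_0(a)=aY,\qquad G_1(a)=a(\theta-Y).$$
*Suppose that a learner has $\Delta_n^{(1)}\to0$ for every distribution of $(X,Y)$. Then there is a distribution with*
$$r^\star=\mathbb P(Y=1)=\theta/2\qquad\text{and}\qquad\liminf_n\mathbb E\,g_0(\hat\pi_n)=0.$$
*All distributions used in the proof are feasible, so no learner is consistent.*

Thus full recall is attainable at precision $\theta$, yet the learner's expected recall tends to zero along a subsequence.

*Proof.* **Step 1: reduction to the unit interval.** By Fact 1, $\mathcal H$ contains a sequence $(h_j)$ for which $x\mapsto(h_j(x))_j$ maps onto $\{0,1\}^{\mathbb N}$. By the Jankov–von Neumann theorem [21, Theorem 18.1], this Borel surjection has a universally measurable right inverse.

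List the finite unions of dyadic intervals in $[0,1)$, including the empty set, as $I_1,I_2,\dots$. Compose the right inverse with $u\mapsto(\mathbf 1_{I_j}(u))_j$, and modify the result on a null set. We obtain a Borel map $T:[0,1)\to\mathcal X$ with $h_j\circ T=\mathbf 1_{I_j}$ almost everywhere, for all $j$.

Take $X=T(U)$ with $U$ uniform, and identify a policy $\pi$ with $\pi\circ T$. The $L^1$-closure of $\mathcal H$ then contains every Borel indicator on $[0,1)$.

**Step 2: a family of distributions.** For a Borel set $A\subset[0,1)$ with $|A|\ge1/2$, define $P_A$ by
$$\mathbb P(Y=1\mid U)=q_A(U),\qquad q_A=\frac{\theta}{2|A|}\mathbf 1_A.$$
Each $P_A$ is feasible, because the zero policy is available. For every policy,
$$g_0(\pi)\le\int\pi,\qquad g_1(\pi)=\int\pi\,(\theta-q_A)\ge\theta\Big(1-\frac1{2|A|}\Big)\int\pi.$$

Let $F_n(A)$ be the expectation of $\int\hat\pi_n$ under $P_A$. We use two properties of $F_n$.

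(i) If $|A|>1/2$, then $F_n(A)\to0$ as $n\to\infty$. This follows from the last display and $\Delta^{(1)}_n\to0$.

(ii) If $q_{A^l}\to q_A$ weakly in $L^2$, then $F_n(A^l)\to F_n(A)$ for each fixed $n$. To see this, write
$$F_n(A)=\sum_{y\in\{0,1\}^n}\int\psi_y(u)\prod_{s=1}^nq_A(u_s)^{y_s}(1-q_A(u_s))^{1-y_s}\,du,$$
where the bounded measurable functions $\psi_y$ depend only on the learner and $T$. The products converge when tested against product functions, whose span is dense in $L^2([0,1)^n)$. They are uniformly bounded, so they converge weakly.

**Step 3: diagonalization.** We construct sets $A_1\supset A_2\supset\cdots$ with $|A_k|=\frac12+2^{-k}$, and integers $n_1<n_2<\cdots$, such that
$$F_{n_j}(A_k)<1/j\quad\text{for all }j\le k.\tag{3}$$
Start with $A_1=[0,1)$. Suppose $A_k$ satisfies (3) for $j<k$. By (i), choose $n_k$ so that it also satisfies (3) for $j=k$.

Divide $[0,1)$ into $l$ equal cells. In each cell, keep the leftmost part of $A_k$ that has the fraction $(\frac12+2^{-k-1})/|A_k|$ of its measure in that cell. Call the resulting set $A^l$. The functions $q_{A^l}$ and $q_{A_k}$ are bounded and have equal integrals on every cell. Hence $q_{A^l}\to q_{A_k}$ weakly as $l\to\infty$. By (ii), the $k$ strict inequalities (3) hold for $A^l$ when $l$ is large. Take such a set as $A_{k+1}$.

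Let $A=\bigcap_kA_k$. Then $|A|=1/2$, and $q_{A_k}\to q_A=\theta\mathbf 1_A$ in $L^2$. By (ii) and (3), $F_{n_j}(A)\le1/j$ for every $j$. Thus $\mathbb E\,g_0(\hat\pi_{n_j})\to0$ under $P_A$.

Finally, $\mathbf 1_A$ has cost $0$ and reward $\theta/2=\mathbb P(Y=1)$ under $P_A$. Hence $r^\star=\theta/2$. ∎

### B. Infinite classes

**Theorem 4.** *Let $\mathcal H$ be infinite, and let $(R_0,\dots,R_M)$ be achievable. Fix $i\in[M]$, and put $\rho_n=R_0(n)+R_i(n)+1/n$. Along every subsequence on which $\rho_n\to0$,*
$$\liminf\ R_i(n)\sqrt{\frac{n}{\log(1/\rho_n)}}>0.$$

*Proof.* Take $i=1$, and write $\ell_n=\log(1/\rho_n)$, so that $\ell_n\le\log n$. Suppose that $\rho_n\to0$ and $R_1(n)\sqrt{n/\ell_n}\to0$ along an infinite set $\mathcal N$. Fix a learner that achieves the rates.

**Step 1: a family of distributions.** Let $\mathcal H^0=\mathcal H$. Given an infinite class $\mathcal H^{k-1}$, choose a point $x_k$ at which its members disagree. Choose $y_k$ so that
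$$\mathcal H^k=\{h\in\mathcal H^{k-1}:h(x_k)=y_k\}$$
is infinite, and choose $h_k\in\mathcal H^{k-1}\setminus\mathcal H^k$. The points $x_k$ are distinct. We have $h_k(x_j)=y_j$ for $j<k$, and $h_k(x_k)\ne y_k$.

Give $x_k$ the probability $p_k=4\cdot5^{-k}$, so that $\sum_{j>k}p_j=p_k/4$. At $x_k$, draw a sign $B$ with mean $\gamma_k\in[0,1/2]$, and set
$$G_0(a)=\mathbf 1\{a\ne y_k\},\qquad G_1(a)=B\,\mathbf 1\{a\ne y_k\}.$$
For a policy $\pi$, put $u_k=|\pi(x_k)-y_k|$. Then
$$g_0(\pi)=\sum_kp_ku_k,\qquad g_1(\pi)=\sum_kp_k\gamma_ku_k\ge0.$$
Every such distribution is feasible, since $g(h_k)\to0$.

**Step 2: induction.** Put $n_0=1$. Suppose that $\gamma_1,\dots,\gamma_{k-1}>0$ and $n_1<\dots<n_{k-1}$ have been chosen. Let $P_k$ use these values, with $\gamma_j=0$ for $j\ge k$. Under $P_k$ the function $h_k$ is feasible, so $r^\star\ge p_k$.

Let $E_{k,n}$ be the event that $\hat\pi_n$ has $u_k\le1/4$. Put $\underline\gamma=\min\{1,\gamma_1,\dots,\gamma_{k-1}\}$. On $E_{k,n}$ we have $g_0(\hat\pi_n)\le g_1(\hat\pi_n)/\underline\gamma+p_k/2$, and so
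$$(r^\star-g_0(\hat\pi_n))^++g_1(\hat\pi_n)/\underline\gamma\ge p_k/2.$$
Taking expectations gives $P_k^n(E_{k,n})\le C_k\rho_n$, for a constant $C_k$ that does not depend on $n$.

Choose $n=n_k\in\mathcal N$ larger than $n_{k-1}$, and set $\gamma_k=\sqrt{\ell_n/(8np_k)}$. We take $n$ so large that
$$C_k\rho_n\le\sqrt{\rho_n},\qquad\ell_n\ge8\log2,\qquad\gamma_k\le\frac1{2n_{k-1}},\qquad\frac{p_k\gamma_k}{16}\ge kR_1(n).\tag{4}$$
The last condition can be met because $R_1(n)\sqrt{n/\ell_n}\to0$ along $\mathcal N$.

Now $\mathrm{KL}(P_{k+1}^n\|P_k^n)\le np_k\gamma_k^2=\ell_n/8$. The data-processing inequality gives
$$P_{k+1}^n(E_{k,n})\log\frac1{P_k^n(E_{k,n})}\le\frac{\ell_n}8+\log2.$$
By (4), the logarithm on the left is at least $\ell_n/2$, and hence $P_{k+1}^n(E_{k,n})\le1/2$.

**Step 3: the limit.** Let $P$ use all the $\gamma_k$. By (4), the total variation distance between $P^{n_k}$ and $P_{k+1}^{n_k}$ is at most
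$$n_k\sum_{j>k}p_j\gamma_j/2\le1/4.$$
So under $P$, with probability at least $1/4$, the policy $\hat\pi_{n_k}$ has $u_k>1/4$. Therefore
$$\Delta^{(1)}_{n_k}\ge p_k\gamma_k/16\ge kR_1(n_k)\quad\text{for every }k.$$
This contradicts achievability. ∎

### C. The classification

**Theorem 5.** *Under Assumption 1, exactly one of the following holds.*

- *(a) $\mathcal H$ is finite. A rate $R$ is achievable if and only if $\liminf_n R(n)\sqrt n>0$.*
- *(b) $\mathcal H$ is infinite and has no infinite VCL tree. A rate $R$ is achievable if and only if $\liminf_n R(n)\sqrt{n/\log n}>0$.*
- *(c) $\mathcal H$ is UGC and has an infinite VCL tree. A consistent learner exists, but no rate $R(n)\to0$ is achievable.*
- *(d) $\mathcal H$ is not UGC. No consistent learner exists.*

*In case (b), suppose that $\sqrt{\log\log n/n}\le R_0(n)\le1/\log n$ for large $n$. Then $(R_0,\dots,R_M)$ is achievable if and only if*
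$$\liminf_n R_i(n)\sqrt{\frac{n}{\log(1/R_0(n))}}>0\quad\text{for every }i\in[M].\tag{5}$$

*Proof.* The cases are exhaustive and disjoint, because a class with no infinite VCL tree is UGC. Part (a) is proved in Appendix A, and part (d) is Theorem 3.

For (b), Theorem 2 with $\tau_n=\sqrt{6\log n/n}$ gives sufficiency. Conversely, suppose $R(n)\sqrt{n/\log n}\to0$ along a subsequence. On it, $\rho_n\le n^{-1/3}$ eventually, so Theorem 4 shows that $R$ is not achievable.

For (c), Theorem 1 gives consistency. To rule out rates, take zero costs and the reward $\mathbf 1\{a=Y\}$. Under a realizable distribution, the reward regret is the expected error of $\hat\pi_n$. This is at least half the expected error of $\mathbf 1\{\hat\pi_n\ge1/2\}$. Now apply Fact 2(ii) to $\mathcal H_0$.

Condition (5) is sufficient by Theorem 2, with $\tau_n=\sqrt{12\log(1/R_0(n))/n}$ for large $n$. Suppose it fails, so that the expression in (5) tends to zero along a subsequence for some $i$. Since $R_0\ge n^{-1/2}$, on this subsequence we eventually have
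$$R_i\le R_0\sqrt{\log(1/R_0)},\qquad\text{and hence}\qquad\rho_n\le\sqrt{R_0}.$$
Then $\log(1/\rho_n)\ge\frac12\log(1/R_0)$, and Theorem 4 shows that the rates are not achievable. ∎

**Remark 1.** In case (b), accepting a slower polynomial rate for the reward does not improve the order $\sqrt{\log n/n}$ of the violation. Accepting the reward rate $1/\log n$ improves it to $\sqrt{\log\log n/n}$.

**Remark 2.** The lower bounds in (b)–(d) use only deterministic comparators. These three parts therefore also hold when $\mathcal V$ is the closure of $\{g(h):h\in\mathcal H\}$ rather than its closed convex hull.

## IX. Conclusions and Future Work

Balanced optimism removes the need for strict feasibility on universal Glivenko–Cantelli classes, and no method removes it on any other separable class. A single constraint thus makes uniform convergence necessary for consistency. It also leaves only three possible optimal rates.

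Our results concern binary actions and bounded payoffs, and we make no claim of computational efficiency. It remains to determine the achievable regret vectors when $R_0$ lies outside the range in Theorem 5, and to treat larger action sets. Another question is which particular reward and cost functions escape Theorem 3.

## Appendix A: Results Used in the Proof of Theorem 5

**Lemma 5.** *If $\mathcal H$ is finite, the rate $n^{-1/2}$ is achievable.*

*Proof.* We use the classical exact penalty method, with the penalty chosen from the data. For a mixture $w$ from $\mathcal H$, put
$$u(w)=\max_{i\in[M]}g_i(w)^+,\qquad \Phi(\Lambda)=\max_w\{g_0(w)-\Lambda u(w)\}.$$
The function $\Phi$ is convex, nonincreasing, and at least $r^\star$.

Linear programming duality needs no strict feasibility. It gives $\lambda\ge0$ with $g_0(w)-\sum_i\lambda_ig_i(w)\le r^\star$ for all $w$. Hence $\Phi(\Lambda)=r^\star$ for $\Lambda\ge\sum_i\lambda_i$. Let $\Lambda^\star$ be the least nonnegative integer with $\Phi(\Lambda^\star)=\Phi(\Lambda^\star+1)$. By convexity and monotonicity, $\Phi=r^\star$ on $[\Lambda^\star,\infty)$.

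Let $\hat\Phi$ be the empirical version of $\Phi$. Let $\hat\Lambda$ be the least nonnegative integer with $\hat\Phi(\hat\Lambda)-\hat\Phi(\hat\Lambda+1)\le n^{-1/4}$, or $0$ if there is none. Output a maximizer $\hat w$ of the empirical objective with penalty $\hat\Lambda+1$.

Put $D=\max_{h\in\mathcal H}\|\hat g^n(h)-g(h)\|$, so that $\mathbb ED^2=O(1/n)$. At penalty $\Lambda$, the empirical and true objectives differ by at most $(1+\Lambda)D$. For large $n$, each of the finitely many gaps $\Phi(\Lambda)-\Phi(\Lambda+1)$ with integer $\Lambda<\Lambda^\star$ exceeds $2n^{-1/4}$. Then $\hat\Lambda=\Lambda^\star$ whenever $(2\Lambda^\star+3)D\le n^{-1/4}$. By Markov's inequality, this event fails with probability $O(n^{-1/2})$.

When $\hat\Lambda=\Lambda^\star$, we have
$$g_0(\hat w)-(\Lambda^\star+1)u(\hat w)\ge r^\star-2(\Lambda^\star+2)D,\qquad g_0(\hat w)-\Lambda^\star u(\hat w)\le r^\star.$$
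So both $u(\hat w)$ and $r^\star-g_0(\hat w)$ are at most $2(\Lambda^\star+2)D$. Taking expectations proves the claim. ∎

**Lemma 6.** *Every achievable rate $R$ satisfies $\liminf_nR(n)\sqrt n>0$.*

*Proof.* Let $X$ equal a point $x$ at which two members of $\mathcal H$ disagree. Set $G_0(a)=a$ and $G_1(a)=a-B$, with $B\sim\mathrm{Bernoulli}(\beta)$. Then $r^\star=\beta$, and
$$\Delta_n^{(0)}+\Delta_n^{(1)}=\mathbb E_\beta|\hat\pi_n(x)-\beta|.$$

For $C\in\mathbb N$, consider the set of $\beta\in[1/4,3/4]$ for which this quantity is at most $CR(n)$ for all $n$. These sets are closed and cover $[1/4,3/4]$. By Baire's theorem, one of them contains an interval.

For large $n$, that interval contains two points at distance $1/(4\sqrt n)$. Their $n$-sample laws have Kullback–Leibler divergence at most $1/3$, and hence total variation distance below $1/2$. By Le Cam's two-point bound, the two risks sum to at least $1/(8\sqrt n)$. Thus $R(n)\ge1/(16C\sqrt n)$ for all large $n$. ∎

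## Appendix B: Some Auxiliary Results

**Fact 1** ([16, Theorem 1.3 and Lemma 4.1]). For a separable class of binary Borel functions on a Polish space, the following are equivalent.

1. The class is UGC.
2. For every Borel probability measure $\mu$ and $\varepsilon>0$, it is covered by finitely many brackets $[l,u]=\{f:l\le f\le u\}$ with $\int(u-l)\,d\mu\le\varepsilon$.
3. It is totally bounded in $L^1(\mu)$ for every such $\mu$.
4. It contains no sequence $(h_j)$ for which $x\mapsto(h_j(x))_j$ maps onto $\{0,1\}^{\mathbb N}$.

When these conditions hold, every countable pointwise dense subclass is $L^1(\mu)$-dense for every $\mu$.

**Fact 2** ([14, Section 5]). Let $\mathcal H_0$ be a countable class of binary Borel functions on a Polish space $\mathcal X$.

(i) Suppose it has no infinite VCL tree. Then there are universally measurable maps $\eta_k:\mathcal X^1\times\cdots\times\mathcal X^k\to\{0,1\}^k$ with the following property. For every sequence $\xi_k\in\mathcal X^k$, $k\ge1$, there is a $K$ such that no $h\in\mathcal H_0$ satisfies $h(\xi_k)=\eta_k(\xi_1,\dots,\xi_k)$ for all $k\le K$.

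(ii) Suppose it has an infinite VCL tree. Then for every classification algorithm $\hat h_n$ and every positive $R(n)\to0$, there is a distribution of $(X,Y)$ with
$$\inf_{h\in\mathcal H_0}\mathbb P(h(X)\ne Y)=0\qquad\text{and}\qquad\limsup_n\frac{\mathbb P(\hat h_n(X)\ne Y)}{R(n)}=\infty.$$

**Fact 3** (Dudley's chaining bound and the contraction principle; see [22, Chapters 6 and 8]). Let $\mathcal F$ be a nonempty class of binary functions of VC dimension at most $d$, where $d\ge1$. For any points $x_s$, numbers $|\alpha_s|\le1$ and $|\beta_s|\le2$, and independent fair signs $\epsilon_s$,
$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1t\sum_{s\le t}\epsilon_s\big(\alpha_s+\beta_sf(x_s)\big)\Big|\le C\sqrt{d/t},$$
where $C$ is an absolute constant.
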